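# A Short Proof of the Vavasis–Ye Bound, with a Basis in Place of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Ye proved that a path-following interior point method can solve a linear program exactly, in the real-number model, in $O(n^{3.5}c(A))$ iterations, where $c(A)$ depends only on the $m\times n$ constraint matrix. We give a short proof that uses a different long step, computed from one basis of $A$ by Gaussian elimination. The analysis rests on the observation that the central path is approximately straight except where its parameter is near a product $x_k^*s_l^*$ of an optimal primal variable and an optimal dual slack. No layers, crossover events or potential functions are needed. Given either an approximately centered starting point or any upper bound on the condition number $\bar\chi_A$, the method takes $O(n^{2.5}\log(n+\bar\chi_A))$ iterations, which is within the original bound. The decomposition of the central path into straight and curved segments also follows.

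## 1 Interior point methods and the constraint matrix

Let $A$ be a real $m\times n$ matrix of rank $m\ge1$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Our subject is the linear program

$$\text{minimize } b^Ty\quad\text{subject to } A^Ty-s=c,\ \ s\ge0, \tag{1}$$

together with its primal,

$$\text{maximize } c^Tx\quad\text{subject to } Ax=b,\ \ x\ge0. \tag{2}$$

Arithmetic operations and comparisons on real numbers have unit cost.

Vavasis and Ye [21, 22] showed that a path-following method can solve these problems exactly in $O(n^{3.5}c(A))$ iterations of $O(mn^2)$ operations each. Their quantity $c(A)$ is independent of $b$ and $c$, and is at least $\log(n+\bar\chi_A)$, where $\bar\chi_A$ is the condition number recalled in Section 3. Their algorithm must be supplied with an upper bound on $\bar\chi_A$. We prove their theorem in the following stronger form, using a "basis-step interior point" (BIP) algorithm.

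**Main Theorem.**

*(a) Given an approximately centered starting point (Section 2), Algorithm BIP finds strictly complementary optimal solutions of (1) and (2) in*
$$O\big(1+\sqrt n\,m(n-m)\log(n+\bar\chi_A)\big)$$
*iterations. It uses no estimate of $\bar\chi_A$.*

*(b) Given no starting point but any number $G\ge\bar\chi_A$, one can find such solutions, or else determine that (1) is infeasible or that it is unbounded, in $O(n^{2.5}\log(n+\bar\chi_A))$ iterations. This bound does not depend on $G$.*

*In both cases an iteration takes $O(mn^2)$ operations.*

Here is the idea. Fix optimal solutions $x^*$ and $s^*$. Near the central path point with parameter $\mu$, each index $i$ has either $x_i$ comparable to some $x_k^*$ or $s_i$ comparable to some $s_l^*$. If $\mu$ is far from every product $x_k^*s_l^*$, then indices of these two kinds have very different values of $x_i$, and they hardly interact. We may then hold $x_i$ nearly fixed on the first kind, hold $s_i$ nearly fixed on the second, and shrink the other variables in proportion to $\mu$. This straight line follows the path until $\mu$ approaches the next product.

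As an illustration, take the opening example of [21]: minimize $2y_1+5y_2$ over the unit square subject to $y_1+2y_2\ge\eta$, where $\eta>0$ is small. The nonzero entries of $x^*$ are $1$ and $2$, and those of $s^*$ are $\eta$, $1-\eta$ and $1$. The products therefore cluster at the orders $1$ and $\eta$. These clusters are the two bends of the path described there.

Several other proofs are known. Megiddo, Mizuno and Tsuchiya [12] and Monteiro and Tsuchiya [15] freed the main loop from knowledge of $\bar\chi_A$. Lan, Monteiro and Tsuchiya [9] introduced a trust-region step. Dadush, Huiberts, Natura and Végh [3] obtained scaling invariance and lowered the exponent to $2.5$, with an extra factor $\log n$. All these analyses use layered least squares and count crossover events or a refinement of them.

A second route is through the straight line complexity of Allamigeon, Dadush, Loho, Natura and Végh [1]; see also [2, 4, 6]. It bounds the complexity of an auxiliary curve by circuit arguments and decomposes the central path into polarized segments. These are then traversed using approximate singular subspaces or trust-region subproblems. That theory is much more general than what is proved here. Outside path following, there is the variable-fixing method of [7], and there are now strongly polynomial algorithms for all linear programs, due to OpenAI and improved in [10]. The exponent in [10] is $50$, so it does not yield the bound above.

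Thus the exponent $2.5$ is not new. The contribution is the step and its analysis, in which Lemma 4 and Theorem 2 replace the machinery just described. Several ingredients are borrowed:

- Sorting the variables and using $\bar\chi_A$ to decouple distant magnitudes is the idea of [21].
- Reading a two-part partition from the affine scaling direction, and freezing one part while the other shrinks, appears in [9] and [1].
- Rounding to a guessed partition and then restoring feasibility goes back to finite termination procedures such as Ye's [23].
- Greedy bases have been combined with $\bar\chi_A$ for stable solution and preconditioning of weighted linear systems [20, 14].
- The short step is that of [8, 13], and the auxiliary problem used for initialization is from [22].

Sections 2 and 3 prove the elementary facts we need. Section 4 gives the algorithm. Section 5 shows that its long step stays near the path, and Section 6 shows that the step is long enough. Sections 7 and 8 deduce parts (a) and (b), and Section 9 treats integer matrices. The proof of the Main Theorem assumes only linear programming duality, the existence of basic optimal solutions, and the finiteness of $\bar\chi_A$.

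## 2 The central path

A *pair* is a point $(x,s)$ with $Ax=b$ and $s+c\in\operatorname{Range}(A^T)$, with no sign restriction. We omit $y$, which $s$ determines. Any two pairs satisfy

$$(x-x')^T(s-s')=0. \tag{3}$$

A pair is *optimal* when $x,s\ge0$ and $x^Ts=0$. It is *strictly complementary* when also $x+s>0$.

Unmarked norms are Euclidean, and $e$ is the all-ones vector. For a positive pair and $\mu>0$, put

$$X=\operatorname{diag}(x),\quad S=\operatorname{diag}(s),\quad d_i=x_i/s_i,\quad D=\operatorname{diag}(d),\quad \delta(x,s,\mu)=\|Xs/\mu-e\|.$$

The *central path* consists of the positive pairs with $\delta=0$. A positive pair is *approximately centered* for $\mu$ if $\delta(x,s,\mu)\le1/4$. In that case

$$\tfrac34\mu\le x_is_i\le\tfrac54\mu\quad\text{for all }i. \tag{4}$$

The dual proximity measure of [21] is the minimum of $\delta$ over all $x$ with $Ax=b$. One least-squares computation therefore turns a starting point in their sense into one in ours.

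Let $\gamma=1/(9\lceil\sqrt n\,\rceil)$.

**Lemma 1 (short step).** *Let $(x,s)$ be a positive pair with $\delta(x,s,\mu)\le1/3$, and let $\mu'=(1-\gamma)\mu$. Let $\Delta x,\Delta s$ solve the Newton equations*
$$A\Delta x=0,\qquad \Delta s\in\operatorname{Range}(A^T),\qquad S\Delta x+X\Delta s=\mu'e-Xs.$$
*Then $(x+\Delta x,s+\Delta s)$ is approximately centered for $\mu'$.*

PROOF. The equations reduce to one system with the nonsingular matrix $ADA^T$. We have
$$\delta(x,s,\mu')\le\frac{1/3+\gamma\sqrt n}{1-\gamma}\le\frac12,$$
so $x_is_i\ge\mu'/2$. The vectors $u=D^{-1/2}\Delta x$ and $v=D^{1/2}\Delta s$ are orthogonal, and their sum is $(XS)^{-1/2}(\mu'e-Xs)$. Hence $\|u\|^2+\|v\|^2\le\mu'/2$.

The new products are $\mu'+u_iv_i$, and $\sum_i|u_iv_i|\le\mu'/4$. This gives the bound on $\delta$. Also $(\Delta x_i/x_i)^2=u_i^2/(x_is_i)\le1$, and likewise for $s$. So the new entries are nonnegative, and they are positive because their products are. ∎

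**Lemma 2.** *Let $(x,s)$ be approximately centered and let $(x^*,s^*)$ be optimal. Then*

*(a) $x^*\le2nx$ and $s^*\le2ns$;*

*(b) $d_i/d_k\le2(x_i/x_k)^2$ and $d_i/d_k\le2(s_k/s_i)^2$ for all $i,k$.*

PROOF. By (4), any two of the products $x_is_i$ are within a factor $2$ of each other. By (3), for each $k$,
$$s^Tx^*+x^Ts^*=x^Ts\le2n\,x_ks_k.$$
All terms on the left are nonnegative, which gives (a). Part (b) follows from $d_i=x_i^2/(x_is_i)=(x_is_i)/s_i^2$. ∎

## 3 The parameter $\bar\chi_A$

For a positive diagonal matrix $D=\operatorname{diag}(d)$, let

$$P=A^T(ADA^T)^{-1}AD,\qquad Q=I-P.$$

The vector $Pv$ minimizes $\sum_id_i(t_i-v_i)^2$ over $t\in\operatorname{Range}(A^T)$. The matrix $Q$ vanishes on $\operatorname{Range}(A^T)$, and $P^T$ vanishes on the nullspace of $A$. Both $DP$ and $DQ$ are symmetric.

By definition, $\bar\chi_A$ is the supremum of $\|P\|$ over all such $D$. It is finite, by a theorem of Stewart [16] and Todd [18]. It is at least $1$ because $P$ is a nonzero projection.

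A *basis* is a set $B$ of $m$ column indices for which $A_B$ is nonsingular. We write $N$ for its complement. Part (b) of the next lemma and its proof are as in [21].

**Lemma 3.**

*(a) $|P_{ik}|$ and $|Q_{ik}|$ are at most $2\bar\chi_A\min(1,d_k/d_i)$ for all $i,k$.*

*(b) $\|A_B^{-1}A\|\le\bar\chi_A$ for every basis $B$.*

PROOF. (a) Every entry of $P$ or $Q$ has absolute value at most $\bar\chi_A+1\le2\bar\chi_A$. By symmetry, $P_{ik}=P_{ki}d_k/d_i$ and $Q_{ik}=Q_{ki}d_k/d_i$.

(b) Take $d_i=1$ on $B$ and $d_i=\tau$ on $N$. The rows of $P^T$ indexed by $B$ form the matrix $A_B^T(A_BA_B^T+\tau A_NA_N^T)^{-1}A$. Its norm is at most $\bar\chi_A$, and it tends to $A_B^{-1}A$ as $\tau\to0$. ∎

## 4 The basis step

Let $(x,s)$ be approximately centered for $\mu$, and form $P$ and $Q$ with the weights $d_i=x_i/s_i$. The step has four parts.

**The partition.** Let $\tilde x=P^Tx$ and $\tilde s=Qs$. This is the endpoint of the full affine scaling step. Since $x=Ds$, we have $\tilde x=DPs=D(s-\tilde s)$, that is,

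$$\tilde x_i/x_i+\tilde s_i/s_i=1. \tag{5}$$

Let $U=\{i:\tilde x_i\ge x_i/2\}$, and let $V$ be its complement. Obtain $\hat x$ from $x$ by setting the entries in $V$ to zero. Obtain $\hat s$ from $s$ by setting the entries in $U$ to zero.

**The basis.** Scan the columns of $A$ in order of nonincreasing $d_i$, keeping each column that is independent of those already kept. Call the resulting basis $B$, and let $H=A_B^{-1}A_N$, with rows indexed by $B$ and columns by $N$.

A rejected column is a combination of columns kept earlier, so $H_{ij}\ne0$ implies $d_i\ge d_j$. Lemmas 3(b) and 2(b) now give

$$|H_{ij}|\le\bar\chi_A,\qquad\quad H_{ij}\ne0\ \Longrightarrow\ x_j\le2x_i\ \text{ and }\ s_i\le2s_j. \tag{6}$$

**The target.** Let $(\bar x,\bar s)$ be the unique pair with

$$\bar x_N=\hat x_N,\qquad\bar s_B=\hat s_B.$$

Explicitly, $\bar x_B=A_B^{-1}(b-A_N\hat x_N)$ and $\bar s=A^TA_B^{-T}(c_B+\hat s_B)-c$.

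**The step length.** Put $\epsilon=1/(50n)$. Let $\bar\alpha$ be the least $\alpha\in[0,1]$ such that

$$\begin{aligned}|\bar x_i-x_i|&\le\epsilon x_i,&\qquad|\bar s_i|&\le\epsilon\alpha s_i&\qquad&(i\in U),\\ |\bar s_i-s_i|&\le\epsilon s_i,&|\bar x_i|&\le\epsilon\alpha x_i&&(i\in V).\end{aligned} \tag{7}$$

If there is no such $\alpha$, put $\bar\alpha=1$. Finding $\bar\alpha$ is a ratio test.

**Algorithm BIP**

Input: $A,b,c$, a number $\mu>0$, and a pair $(x,s)$ approximately centered for $\mu$.

Repeat:

1. Compute $(\bar x,\bar s)$ and $\bar\alpha$.
2. If $\bar\alpha=0$, output $(\bar x,\bar s)$ and halt.
3. Set $(x,s):=\bar\alpha(x,s)+(1-\bar\alpha)(\bar x,\bar s)$ and $\mu:=\bar\alpha\mu$.
4. Take the short step of Lemma 1, and set $\mu:=(1-\gamma)\mu$.

An iteration consists of a sort, a Gaussian elimination on $A$, and two weighted least-squares problems. It therefore takes $O(mn^2)$ operations.

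## 5 On the centering of the basis step

The test (7) keeps the whole step near the central path.

**Theorem 1.** *Let $(x,s)$ be approximately centered for $\mu$. For every $\alpha\in[\bar\alpha,1]$ with $\alpha>0$, the pair $(x',s')=\alpha(x,s)+(1-\alpha)(\bar x,\bar s)$ is positive and satisfies $\delta(x',s',\alpha\mu)\le1/3$.*

PROOF. We may assume $\alpha<1$, in which case (7) holds for $\alpha$. For $i\in U$,
$$|x_i'-x_i|\le|\bar x_i-x_i|\le\epsilon x_i,\qquad|s_i'-\alpha s_i|\le|\bar s_i|\le\epsilon\alpha s_i.$$
For $i\in V$ the same holds with $x$ and $s$ exchanged. Thus $x',s'>0$, and by (4),
$$|x_i's_i'-\alpha x_is_i|\le3\epsilon\alpha x_is_i\le4\epsilon\alpha\mu.$$
Hence $\delta(x',s',\alpha\mu)\le1/4+4\epsilon\sqrt n\le1/3$. ∎

By this theorem and Lemma 1, every iteration starts from an approximately centered pair. We next check the output.

**Corollary 1.** *If $\bar\alpha=0$, then $(\bar x,\bar s)$ is optimal and strictly complementary.*

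PROOF. With $\alpha=0$, (7) gives $\bar x_U>0$, $\bar s_U=0$, $\bar x_V=0$ and $\bar s_V>0$. ∎

As in [21], the output $\bar s$ is also an approximate analytic center of the dual optimal face. This means that $A_V\operatorname{diag}(\bar s_V)^{-1}f\in\operatorname{Range}(A_U)$ for some $f$ with $\|f-e\|\le3/4$. To see this, take $f_i=x_i\bar s_i/\mu$ for $i\in V$. Then $\|f-e\|\le1/3$ by (4) and (7), and the vector in question is $A_Vx_V/\mu=A_U(\bar x_U-x_U)/\mu$.

## 6 Critical values

Since a positive pair exists, (1) and (2) have basic optimal solutions. Fix such a pair $(x^*,s^*)$, for use in the analysis only. Then $x^*$ has at most $m$ nonzero entries and $s^*$ has at most $n-m$.

**Definition.** A *critical value* is a positive number of the form $x_k^*s_l^*$.

There are at most $m(n-m)$ critical values. Put

$$M=32n^3\bar\chi_A,\qquad g=M^4.$$

Let $\nu(\mu)$ be the largest critical value strictly less than $g\mu$, or $0$ if there is none. We shall show that the basis step brings the parameter down to $g\,\nu(\mu)$ or below. The first task is to match the nonzero entries of $\hat x$ and $\hat s$ with entries of the optimal pair.

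**Lemma 4.** *Let $(x,s)$ be approximately centered. For each $i\in U$ there is a $k$ with $1/M\le x_k^*/x_i\le M$. For each $i\in V$ there is an $l$ with $1/M\le s_l^*/s_i\le M$.*

PROOF. Since $A(x-x^*)=0$ and $s-s^*\in\operatorname{Range}(A^T)$, we have
$$\tilde x=P^Tx^*,\qquad\tilde s=Qs^*.$$

Let $i\in U$. Then $x_i/2\le\sum_kP_{ki}x_k^*$, so some $k$ satisfies $|P_{ki}|\,\rho\ge1/(2n)$, where $\rho=x_k^*/x_i$. In particular $\rho>0$. By Lemma 2,
$$d_i/d_k\le2(x_i/x_k)^2\le8n^2/\rho^2.$$
Lemma 3(a) therefore gives

$$\frac1{2n}\le2\bar\chi_A\min\Big(\rho,\ \frac{8n^2}{\rho}\Big), \tag{8}$$

and hence $1/M\le\rho\le M$.

Now let $i\in V$. By (5), $s_i/2<\sum_lQ_{il}s_l^*$, so some $l$ satisfies $|Q_{il}|\,\rho\ge1/(2n)$, where now $\rho=s_l^*/s_i$. By Lemma 2, $d_l/d_i\le2(s_i/s_l)^2\le8n^2/\rho^2$. Lemma 3(a) again gives (8). ∎

**Theorem 2.** *If $(x,s)$ is approximately centered for $\mu$, then $\bar\alpha\mu\le g\,\nu(\mu)$.*

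PROOF. Put $\alpha=g\,\nu(\mu)/\mu$. We may assume $\alpha<1$, and it suffices to verify (7) for this $\alpha$.

By the definition of $\nu(\mu)$, each critical value is at most $\alpha\mu/M^4$ or at least $M^4\mu$. Let $\xi$ be any entry of $x^*$ or $\hat x$, and let $\sigma$ be any entry of $s^*$ or $\hat s$. By Lemma 4, the product $\xi\sigma$ is either zero or within a factor $M^2$ of a critical value. Therefore

$$\xi\sigma\le\alpha\mu/M^2\qquad\text{or}\qquad\xi\sigma\ge M^2\mu. \tag{9}$$

We shall also use the inequality $4n\bar\chi_A/M^2\le\epsilon$.

Consider first the conditions on $\bar x_i$ in (7). They are trivial for $i\in N$, where $\bar x_i=\hat x_i$. Fix $i\in B$, and let $J=\{j\in N:H_{ij}\ne0\}$. For any pair $(x',s')$ we have $(\bar x-x')_B=-H(\hat x-x')_N$. So by (6),

$$|\bar x_i-x_i'|\le\bar\chi_A\sum_{j\in J}|\hat x_j-x_j'|,\qquad\text{and}\quad x_j\le2x_i\ \text{ for }j\in J. \tag{10}$$

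CASE 1, $i\in U$. Take $x'=x$ in (10). Only indices $j\in J\cap V$ contribute to the sum, and each contributes $x_j$. For such a $j$,
$$\hat x_i\hat s_j=x_is_j\ge x_js_j/2\ge3\mu/8.$$
This rules out the first alternative in (9). Thus $x_is_j\ge M^2\mu\ge M^2x_js_j/2$, that is, $x_j\le2x_i/M^2$. Summing,
$$|\bar x_i-x_i|\le2n\bar\chi_Ax_i/M^2\le\epsilon x_i.$$

CASE 2, $i\in V$. Take $x'=x^*$ in (10) to get
$$|\bar x_i|\le\bar\chi_A\Big(x_i^*+\sum_{j\in J}x_j^*+\sum_{j\in J}\hat x_j\Big).$$
There are at most $2n$ terms in the parentheses. By Lemma 2(a) and (10), each term $\xi$ is at most $4nx_i$, so
$$\xi\hat s_i=\xi s_i\le5n\mu.$$
This rules out the second alternative in (9). Thus $\xi s_i\le\alpha\mu/M^2\le2\alpha x_is_i/M^2$, that is, $\xi\le2\alpha x_i/M^2$. Summing,
$$|\bar x_i|\le4n\bar\chi_A\alpha x_i/M^2\le\epsilon\alpha x_i.$$

The conditions on $\bar s_i$ are trivial for $i\in B$. Fix $i\in N$, and let $J=\{j\in B:H_{ji}\ne0\}$. For any pair $(x',s')$ we have $(\bar s-s')_N=H^T(\hat s-s')_B$. So by (6),
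$$|\bar s_i-s_i'|\le\bar\chi_A\sum_{j\in J}|\hat s_j-s_j'|,\qquad\text{and}\quad s_j\le2s_i\ \text{ for }j\in J.$$
This is (10) with $s$ in place of $x$. Apart from (10), the two cases used only (4), (9) and Lemma 2(a), which are symmetric in $x$ and $s$. They therefore apply word for word after exchanging $x$ with $s$ and $U$ with $V$. This establishes (7). ∎

The two theorems also locate the curved parts of the central path. Here we use the standard fact that, if a positive pair exists, the path has a point for every $\mu>0$ [11].

**Corollary 2.** *Suppose a positive pair exists, and let $\mu_0>0$. Remove from $(0,\mu_0]$ the window $(\nu/g,\,g\nu)$ around each critical value $\nu$. At most $m(n-m)+1$ intervals remain. On each of them there is a positive pair $(x,s)$, depending affinely on $\mu$, with $\delta(x,s,\mu)\le1/3$ throughout.*

PROOF. Each remaining interval contains its right endpoint $\mu_1$. If $\nu(\mu_1)>0$, then the window of $\nu(\mu_1)$ begins below $\mu_1$ and misses the interval, so it lies entirely below the interval. In any case, the interval is contained in $[g\,\nu(\mu_1),\mu_1]$. Apply Theorems 1 and 2 at the central path point for $\mu_1$. ∎

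The path over $(0,\mu_0]$ thus consists of at most $2m(n-m)+1\le n^2$ alternating curved and approximately straight segments. The curved ones are covered by at most $m(n-m)$ windows, each with endpoint ratio $g^2$.

## 7 Complexity of Algorithm BIP

Label each iteration by the value of $\nu(\mu)$ at its start. By Theorem 2, an iteration with label $0$ has $\bar\alpha=0$, and is the last.

Suppose $r+1\ge2$ iterations have the same label $\nu>0$. By Theorem 2, the first of them ends with parameter at most $(1-\gamma)g\nu$. Each further completed iteration multiplies the parameter by at most $1-\gamma$. So the last of them starts with $\mu\le(1-\gamma)^rg\nu$. Its label requires $\nu<g\mu$. Hence $(1-\gamma)^rg^2>1$, which gives $r<2\gamma^{-1}\ln g$.

The total number of iterations is therefore at most

$$1+m(n-m)\Big(1+72\lceil\sqrt n\,\rceil\ln(32n^3\bar\chi_A)\Big). \tag{11}$$

Together with Corollary 1, this proves part (a) of the Main Theorem.

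## 8 Initialization

The bound (11) does not involve $b$, $c$ or the initial $\mu$, so large constants in the data cost nothing. We can therefore use the big-$M$ problem of [22]. Given $G\ge\bar\chi_A$, choose any $h$ with $Ah=b$, and put $R=4G(1+\|c\|_1+\|h\|_1)$. The problem is

$$\begin{array}{ll}\text{maximize}&c^Tx-Re^Tz\\ \text{subject to}&A(x-z)=b,\quad x+w=2Re,\quad x,w,z\ge0.\end{array} \tag{12}$$

With dual variables $(y,u)$, its constraint matrix and dual slacks are

$$A'=\begin{pmatrix}A&0&-A\\ I&I&0\end{pmatrix},\qquad(A^Ty+u-c,\ \ u,\ \ Re-A^Ty).$$

The matrix $A'$ has full row rank. Take $x=w=u=Re$, $z=Re-h$ and $y=0$. This is a positive pair, and for $\mu=R^2$ it has $\delta=\|(c,0,h)\|/R\le1/4$. So Algorithm BIP can start there.

**Lemma 5.** $\bar\chi_{A'}\le12\bar\chi_A$.

PROOF. Let $(p,q,r)\in\mathbb R^{3n}$ be a unit vector. Its weighted projection onto the range of $(A')^T$ is $(t+u,u,-t)$, where $t\in\operatorname{Range}(A^T)$ and $u\in\mathbb R^n$ minimize a positively weighted sum of the terms
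$$(t_i+u_i-p_i)^2,\qquad(u_i-q_i)^2,\qquad(t_i+r_i)^2.$$

For fixed $t$, the best $u_i$ lies between $p_i-t_i$ and $q_i$, so $\|u\|\le\|t\|+2$. With this $u_i$, the first two weighted terms add up to a positive multiple of $(t_i-p_i+q_i)^2$. Hence $t$ minimizes a positively weighted sum of terms $(t_i-v_i)^2$, where $v_i$ lies between $p_i-q_i$ and $-r_i$.

Since $\|v\|\le2$, we get $\|t\|\le2\bar\chi_A$. The projection has norm at most $2\|t\|+2\|u\|\le12\bar\chi_A$. ∎

**Lemma 6.** *Take any optimal pair of (12) and its dual. It has $z=u=0$ if and only if (1) has an optimal solution. In that case $(x,A^Ty-c)$ is an optimal pair for (1) and (2).*

PROOF. If $z=u=0$, then $(x,A^Ty-c)$ is a nonnegative complementary pair for (1) and (2), so it is optimal.

Conversely, suppose (1) has an optimal solution. Then it has an optimal basis $B$, with solutions $x^*$ and $y^*$ given by $x_B^*=A_B^{-1}Ah$, $x_N^*=0$ and $A^Ty^*=(A_B^{-1}A)^Tc_B$. By Lemma 3(b), $\|x^*\|<R$ and $\|A^Ty^*\|<R$.

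Thus $(x,w,z)=(x^*,2Re-x^*,0)$ and $(y,u)=(y^*,0)$ are feasible and complementary for (12) and its dual. Moreover $2Re-x^*>0$ and $Re-A^Ty^*>0$. Complementary slackness now forces $u=0$ and $z=0$ in every optimal pair. ∎

Run Algorithm BIP on (12). By (11) and Lemma 5, it takes $O(n^{2.5}\log(n+\bar\chi_A))$ iterations. If the output has $z=u=0$, it gives an optimal pair for (1) and (2), which inherits strict complementarity. Otherwise (1) is infeasible or unbounded. A second run with $b=0$ decides which, because for $b=0$ problem (1) has an optimal solution exactly when it is feasible.

It remains to check the cost of an iteration on (12). In the least-squares systems, eliminating the diagonal block belonging to $u$ leaves an $m\times m$ system of the form $ADA^T$. In the basis computation, each of the last $n$ rows of $A'$ meets just two columns. The one scanned first always enters the basis, and subtracting it from the other clears that row. What remains is an elimination on an $m\times2n$ matrix. An iteration therefore still takes $O(mn^2)$ operations. This proves part (b) of the Main Theorem.

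## 9 Integer data and flow problems

Suppose $A$ is an integer matrix whose $m\times m$ minors have absolute value at most $\Delta$. It is known that $\bar\chi_A=\max_B\|A_B^{-1}A\|$, with the maximum taken over all bases [19]. Cramer's rule then gives $\bar\chi_A\le n\Delta$, and $G=n(m\max_{i,j}|A_{ij}|)^m$ is a valid input for Section 8.

Hence $O(n^{2.5}\log(n+\Delta))$ iterations suffice for arbitrary real $b$ and $c$. The number of arithmetic operations is polynomial in the encoding length of $A$ alone, as in Tardos' theorem [17]. Her theorem also bounds the lengths of intermediate numbers. That requires rounding the iterates, a separate matter that is treated in [21, Section 9] and [5] and is not addressed here.

For minimum-cost flow on a network with $E$ arcs, the constraint matrix is totally unimodular. After redundant rows are deleted, the bound becomes $O(E^{2.5}\log E)$ iterations.

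## 10 Conclusions

The proof has two main steps. Entries of a weighted projection decay as the weights separate, which ties each index to an entry of a fixed optimal pair. Away from the products of these entries, a greedy basis supplies a straight line that follows the central path.

Three matters are left aside.

1. The order of the weights $d_i$ changes when the columns of $A$ are rescaled. Unlike the method of [3], Algorithm BIP as stated is not scaling invariant.
2. As in [21], initialization uses an upper bound on $\bar\chi_A$, although its size no longer affects the iteration bound. Multistage initializations that avoid such estimates are developed in [5].
3. We have assumed exact arithmetic. The behavior of the basis step in floating-point computation remains to be studied.
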